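# Classification of Group Laws for Multi-Frame Inertial Navigation via Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariant filter needs a Lie group law under which the system is linear observed. The classifications on two-frame and multi-frame groups fix this law beforehand, so a system that fails them might succeed under another law. We remove that hypothesis for $N$ rigid bodies, each carrying a bias-free IMU, in a constant nonzero gravity field. In dimension $d=3$ or $d\ge5$, every Lie group law making their motion group affine is, up to the choice of identity, a product of relative poses along an oriented spanning tree of the frames, twisted by symmetries of free fall. This classifies the group affine extensions of the inertial equations over all laws. The conclusion fails for $d=4$ and for zero gravity. Under the same assumptions, vector observations between frames are individually linear observed for one common law exactly when their sensor graph is an oriented forest. As an application, noise-free depth-camera inertial odometry with constant unknown extrinsics and stacked landmark measurements is linear observed for some law exactly when the landmarks are not collinear.

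## I. Introduction

Linear observed systems on Lie groups [1] have flows that respect the multiplication and outputs that come from a group action. Their estimation error evolves independently of the trajectory. This property underlies the stability of the invariant extended Kalman filter [2] and is also exploited by equivariant filters [3] and global observers [4].

Physics supplies a state manifold and equations, but no multiplication. For one IMU, the extended pose group $\mathrm{SE}_2(3)$ works [2]. Barrau and Bonnabel built the two-frame group (TFG) to cover many further problems [5]. Liu and Shen assembled TFGs into the multi-frame group (MFG) and classified its group affine dynamics [6, Theorem 3]. Relative motion of two bodies is treated in [7], [8]. Goffin et al. showed that relative extended poses along any kinematic tree have group affine dynamics and invariant joint constraints [9]. Several candidate symmetries for inertial navigation are compared in [10]. These works study specified groups, so their negative conclusions concern only those groups. Jouan's criterion [11] decides equivalence to a linear system on some homogeneous space, but does not list the group laws on a given manifold.

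Here the group law is the unknown. It is not assumed to be a matrix group or a semi-direct product, and its radical need not be abelian. The major contributions, for bias-free IMUs in constant nonzero gravity, are:

- for $d=3$ and $d\ge5$, all laws making the inertial equations group affine are determined (Theorem 2). For systems containing these equations, the classification of [6] thereby extends from one law to all laws (Theorem 3);
- in the same dimensions, a graph criterion decides whether a set of vector observations is linear observed under any law (Theorem 4);
- the noise-free camera calibration problem of [6], which is not group affine under the MFG law used there, is shown to be linear observed under another law when non-collinear landmarks are stacked into one output (Theorem 5).

Untwisted tree laws are due to [9], and Theorem 1 for $d\ge3$ is essentially the formula of [6]. The main new point is that no other laws exist. Algebraically, this is a question about simply transitive affine actions, or post-Lie structures [12]. Rigidity is known when the acting algebra is semisimple [13]. Ours is only perfect, a case in which rigidity generally fails [14], and gravity is what restores it. The graph argument in Lemma 3 adapts Tsang's work on products of finite simple groups [15]. The use of a volume form in Lemma 2 is in the spirit of Helmstetter's obstruction for perfect Lie algebras [16].

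## II. Preliminaries

A *group law* on a connected manifold $M$ is a multiplication making it a Lie group $G$. A vector field $F$ is *group affine* if
$$F(xx')=F(x)x'+xF(x')-xF(id)x'.$$
Equivalently, $F$ is the sum of a right-invariant field and the generator of a one-parameter group of automorphisms. These fields form the Lie algebra of $G\rtimes\mathrm{Aut}(G)$, in which the right-invariant fields are an ideal [1], [11]. We sign brackets of vector fields so that generators of left actions define homomorphisms.

An output $y:M\to Y$ is *linear observed* if $G$ acts smoothly on $Y$ and $y(wx)=w\cdot y(x)$. A system is linear observed if its field is group affine for every input and all its outputs are linear observed. Right actions are left actions of the opposite law, which has the same group affine fields.

The law $x\circ x'=xo^{-1}x'$ is obtained by *moving the identity* to $o$, and is called *equivalent* to the original law. Equivalent laws have the same translations, group affine fields and linear observed outputs.

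Besides the theorems of Levi, Whitehead, Lie and Engel, we use the following standard facts [17].

1. Every compact subgroup of a connected Lie group lies in a maximal one. Maximal compact subgroups are conjugate, and the quotient by one is diffeomorphic to a Euclidean space.
2. The third Betti number of a compact connected semisimple group is the number of its simple factors.
3. If $\mathfrak r$ is the radical of $\mathfrak g$, then $[\mathfrak g,\mathfrak r]$ acts nilpotently in every finite-dimensional representation.
4. Every automorphism of a compact simple Lie algebra fixes a nonzero vector [18].
5. Nontrivial complex representations of $\mathfrak{so}(d)$ have dimension at least $4$ for $d=5,6$, and at least $d$ for $d\ge7$.

## III. Construction of Tree Laws

Fix $d\ge2$ and $k\ge1$. Let $H=\mathrm{SE}_k(d)$, with Lie algebra $\mathfrak h$. This is $\mathrm{TFG}(d,n,m)$ with $k=n+m$. It consists of the matrices $T$ below and is normalized by the matrices $S$:
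$$T=\begin{bmatrix}R&r\\0&I\end{bmatrix},\qquad S=\begin{bmatrix}\Omega&\varrho\\0&\Lambda\end{bmatrix},\tag{1}$$
where $R\in\mathrm{SO}(d)$, $\Omega\in\mathrm O(d)$, $r,\varrho\in\mathbb R^{d\times k}$ and $\Lambda\in\mathrm{GL}(k,\mathbb R)$.

The state manifold is $M=H^N$. Frames $1,\dots,N$ are *bodies* with poses $T_i$. Frame $0$ is the *world*, with $T_0=I$. Let $\varepsilon_l$ be the standard basis of $\mathbb R^k$ and $J=\sum_{l<k}\varepsilon_l\varepsilon_{l+1}^\top$.

**Definition 1.** The *inertial system* with gravity $g\in\mathbb R^d$ is
$$\dot R_i=R_i\omega_i,\qquad \dot r_i=r_iJ+(g+R_if_i)\varepsilon_1^\top,\qquad i=1,\dots,N,\tag{2}$$
with independent inputs $\omega_i\in\mathfrak{so}(d)$ and $f_i\in\mathbb R^d$.

For $d=3$, $k=2$ and $r_i=[v_i\ \ p_i]$, these are the usual IMU equations. In matrix form, $\dot T_i=\Gamma T_i+T_i\Upsilon_i$, where
$$\Gamma=\begin{bmatrix}0&g\varepsilon_1^\top\\0&-J\end{bmatrix},\qquad \Upsilon_i=\begin{bmatrix}\omega_i&f_i\varepsilon_1^\top\\0&J\end{bmatrix}.$$

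**Definition 2.** Take a spanning tree on $\{0,\dots,N\}$ and orient each edge arbitrarily. To each edge $e=(i,j)$ attach a *twist* $S_e$ as in (1), with $S_e=I$ if $e$ touches the world. The *edge coordinates*
$$\chi_e=T_i^{-1}S_eT_jS_e^{-1}\in H$$
define a diffeomorphism $M\to H^N$. The *tree law* multiplies these coordinates componentwise.

**Remark 1.** Suppose the core transformation of an MFG joins frames $p,q$, and its two chains pass through frames $p_l$ and $q_l$. The diagonal blocks in [6, Theorem 1] are then the untwisted coordinates of the edges $(p,q)$, $(p_l,q)$ and $(p,q_l)$. Thus an MFG is the tree law of a double star.

**Theorem 1.** *For $d\ge3$, a vector field is group affine for a tree law if and only if each edge coordinate $\chi_e=(R_e,r_e)$ obeys*
$$\dot R_e=\theta_eR_e+R_e\omega_e,\qquad \dot r_e=\theta_er_e+\gamma_e+R_e\rho_e+r_eL_e,\tag{3}$$
*with constant $\theta_e,\omega_e\in\mathfrak{so}(d)$, $\gamma_e,\rho_e\in\mathbb R^{d\times k}$ and $L_e\in\mathbb R^{k\times k}$. For $d=2$, the same holds with an additional term $\mathsf j\,r_eL_e'$ in $\dot r_e$, where $\mathsf j$ is the rotation by $\pi/2$ and $L_e'\in\mathbb R^{k\times k}$.*

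*Proof.* Let $d\ge3$. By Whitehead's lemma, a derivation of $\mathfrak h^N$ is an inner derivation plus one that kills $\mathfrak{so}(d)^N$. The latter preserves the radical and commutes with $\mathfrak{so}(d)^N$. By Schur's lemma it has the form $r_e\mapsto r_eL_e$.

For $d=2$, derivations take values in the nilradical $(\mathbb R^{2\times k})^N$. This is a semisimple $\mathfrak{so}(2)^N$-module without invariants, so its first cohomology vanishes. The same reduction applies and leaves a complex-linear map on each block.

All these derivations generate automorphisms of $H^N$. Adding invariant fields gives the formulas. ∎

For $d=2$ and $k\ge2$, the additional term is missing from [6, Theorem 3]. We do not use the description of automorphisms given there.

**Lemma 1.** *The inertial system is group affine for a tree law if and only if $S_e\Gamma=\Gamma S_e$ for every edge.*

*Proof.* Edges touching the world satisfy (3). For an edge between bodies, put $\Delta=S_e\Gamma S_e^{-1}-\Gamma$. Then
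$$\dot\chi_e=-\Upsilon_i\chi_e+\chi_eS_e\Upsilon_jS_e^{-1}+T_i^{-1}\Delta T_i\,\chi_e.$$
If $\Delta=0$, this has the form (3). Conversely, Theorem 1 requires $\dot\chi_e$ to depend on $\chi_e$ alone. The matrix $\Delta$ has zero first block column. If its second block column is $(\gamma;L)$, then that of $T_i^{-1}\Delta T_i$ is $(R_i^\top(\gamma-r_iL);L)$. This is independent of $T_i$ only when $\Delta=0$. ∎

For $k=2$ and $g\neq0$, the admissible twists are, up to sign, generated by orthogonal maps fixing $g$, shifts of position, and shifts of time along free fall.

## IV. Linear Observed Systems under Arbitrary Laws

Throughout this section we assume
$$d=3\ \text{ or }\ d\ge5,\qquad k\ge1,\qquad g\ne0.\tag{A}$$

### A. Classification of Group Laws

Let $G$ be any law on $M$ for which (2) is group affine. Write $\mathfrak n$ for its Lie algebra and $\mathfrak b$ for the radical of $\mathfrak n$. We find the tree in the rotational part of $G$, and then show that gravity forces $\mathfrak b$ to follow the same tree.

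The group $P=H^N$ acts simply transitively on $M$ by $T\mapsto Tp^{-1}$. Identify its Lie algebra $\mathfrak p=\mathfrak k\ltimes V$ with the generators of this action. Here $\mathfrak k=\bigoplus_i\mathfrak k_i$ is the Lie algebra of $K=\mathrm{SO}(d)^N$, and $V=\bigoplus_iV_i$ with $V_i=\mathbb R^d\otimes\mathbb R^k$.

Let $X$ be the field (2) at zero input. It commutes with $\mathfrak k$, and $\mathcal Jv:=[X,v]$ equals $vJ$ up to sign for $v\in V$. Differences of the fields (2) give $\mathfrak k$ and the first columns of $V$. Brackets with $X$ give the other columns. Hence $X$ and all of $\mathfrak p$ are group affine.

**Lemma 2.** *The identity can be moved to a point $o$ at which all $R_i=I$, so that the orbit $C=K\cdot o$ is a compact semisimple subgroup. Its Lie algebra $\mathfrak m$ satisfies $\mathfrak n=\mathfrak b\rtimes\mathfrak m$.*

*Proof.* We first show that $\dim\mathfrak n/\mathfrak b=\dim\mathfrak k$. Let $\hat P,\hat G$ be the simply connected complex groups with Lie algebras $\mathfrak p_{\mathbb C},\mathfrak n_{\mathbb C}$. Complexifying $\mathfrak p\to\mathfrak n\rtimes\mathrm{Der}(\mathfrak n)$ gives a holomorphic affine action of $\hat P$ on $\hat G$. The orbit of the identity is open.

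Evaluate a left-invariant holomorphic volume form of $\hat G$ on a basis of generators of this action. Since $\hat P$ is perfect, it has no nontrivial characters. It therefore preserves the volume form and has $\det\mathrm{Ad}=1$, so the resulting holomorphic function is invariant. This function is a nonzero constant on the open orbit, hence everywhere. All orbits are consequently open. The orbit map $\hat P\to\hat G$ is then a covering, and so a diffeomorphism.

A simply connected complex group is homotopy equivalent to the compact real form of its Levi factor. Comparing top homology degrees proves the claim.

Next, $K$ acts on $G$ by the automorphism parts of its affine maps. The group $Q=G\rtimes K$ acts transitively on $M$ with compact stabilizers. By Fact 1, a maximal compact subgroup $Q_1\supset K$ contains the stabilizer $Q_o$ of some point $o$. Put $C_1=Q_1\cap G$. Since $Q=GQ_o$, we have $Q_1=C_1Q_o$, and $G/C_1\cong Q/Q_1$ is Euclidean.

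Thus $C_1$ is homotopy equivalent to $M$, and hence to $K$. It is connected, has dimension $\dim K$, and is semisimple because its fundamental group is finite. The coset $C_1o=Q_1\cdot o$ is $K$-invariant. As $K$ acts freely, this coset is a single $K$-orbit. Move the identity to its point with all $R_i=I$. The coset becomes a subgroup $C$, and the dimension count above shows that $\mathfrak m$ is a Levi subalgebra. ∎

For $a,b\in\mathfrak n$ and a derivation $\delta$ generating automorphisms of $G$, let $\langle a,b,\delta\rangle$ denote the field $x\mapsto ax-xb+\delta x$. Here $\delta x$ is the generator of those automorphisms. Brackets are given by
$$[\langle a,b,\delta\rangle,\langle a',b',\delta'\rangle]=\big\langle[a,a']+\delta a'-\delta'a,\ [b,b']+\delta b'-\delta'b,\ [\delta,\delta']\big\rangle.\tag{4}$$

Let $\mathfrak z\subset\mathfrak b$ be the centralizer of $\mathfrak m$, so that $\mathfrak n=\mathfrak z\oplus[\mathfrak m,\mathfrak n]$. By Whitehead's lemma, every group affine field is a triple with $\delta\mathfrak m=0$. Such a triple is the zero field exactly when $a=b\in\mathfrak z$ and $\delta=-\mathrm{ad}\,a$. Requiring also $b\in[\mathfrak m,\mathfrak n]$ therefore gives a unique *normal form*.

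At $x\in C$, a field in normal form equals $(a-\mathrm{Ad}_xb)x$. It is tangent to $C$ along $C$ only if $a,b\in\mathfrak m$. Hence each $\omega\in\mathfrak k$ has normal form
$$\omega=\langle\alpha\omega,\beta\omega,\varphi(\omega)\rangle,$$
with homomorphisms $\alpha,\beta:\mathfrak k\to\mathfrak m$ and $\varphi:\mathfrak k\to\mathrm{Der}(\mathfrak n)$. The map $\alpha-\beta$ is bijective because $K$ acts simply transitively on $C$.

**Lemma 3.** *There is an oriented spanning tree on $\{0,\dots,N\}$ such that $\mathfrak m=\bigoplus_e\mathfrak m_e$, with each $\mathfrak m_e\cong\mathfrak{so}(d)$. For $e=(i,j)$, the component $\alpha_e$ vanishes on $\mathfrak k_h$ for $h\ne i$, and is an isomorphism on $\mathfrak k_i$ if $i\neq0$. The same holds for $\beta_e$ and $j$.*

*Proof.* By Fact 2, $\mathfrak m$ has $N$ simple factors. Each receives a nonzero homomorphism from the simple algebra $\mathfrak{so}(d)$, since $\alpha-\beta$ is onto. By dimension, each is isomorphic to $\mathfrak{so}(d)$. A homomorphism $\mathfrak k\to\mathfrak m_e$ is therefore zero, or is supported on one $\mathfrak k_i$ and bijective there. This assigns to $e$ a pair $(i,j)$, with $0$ standing for the zero map.

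Suppose a connected component of the resulting graph avoids $0$. Bijectivity of $\alpha-\beta$ forces it to have as many edges as vertices. Solve $\alpha_e\omega=\beta_e\omega$ along a spanning tree of this component. The solutions are parametrized by $\mathfrak{so}(d)$, and the remaining edge asks for a fixed vector of an automorphism. Fact 4 gives a nonzero element of $\ker(\alpha-\beta)$, a contradiction.

The graph is thus connected, with $N$ edges and $N+1$ vertices. ∎

We turn to $V$ and $X$. Reducing $(a,b)$ modulo $\mathfrak b$ defines a homomorphism from group affine fields to $\mathfrak m\oplus\mathfrak m$. Its kernel consists of the fields tangent to the cosets of the radical. A perfect subalgebra of a compact algebra is semisimple, so $V$ lies in this kernel. By dimension, $V$ spans the tangent spaces of the cosets. As $X$ lies pointwise in the span of $V$, it too is in the kernel. We obtain normal forms
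$$v=\langle a(v),b(v),\delta(v)\rangle,\qquad X=\langle a_0,b_0,D\rangle,$$
whose first two entries lie in $\mathfrak b$. Evaluation at $o$ shows that $a-b:V\to\mathfrak b$ is bijective.

The space $\mathfrak b$ is a completely reducible $(\mathfrak m\oplus\mathfrak k)$-module through $\mathrm{ad}$ and $\varphi$. It also carries the two $\mathfrak k$-actions
$$\pi_\alpha=\mathrm{ad}\circ\alpha+\varphi,\qquad\pi_\beta=\mathrm{ad}\circ\beta+\varphi.$$
Bracketing with $\mathfrak k$ in (4) gives three facts:

- $a$ is equivariant for $\pi_\alpha$, and $b$ for $\pi_\beta$;
- $a_0$ is $\pi_\alpha$-invariant, $b_0$ is $\pi_\beta$-invariant, and $D$ commutes with $\mathfrak m\oplus\mathfrak k$;
- $\delta([\omega,v])=[\varphi(\omega),\delta(v)]$.

Let $v_o\in V$ agree with $X$ at $o$. In $V/\mathcal JV=\bigoplus_i\mathbb R^d$, equation (2) gives $v_o=-(g,\dots,g)$. Put $D_o=D-\delta(v_o)+\mathrm{ad}(a_0-a(v_o))$. Evaluating $X-v_o$ and $[X-v_o,v]$ at $o$ yields
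$$a_0-b_0=(a-b)(v_o),\qquad D_o\circ(a-b)=(a-b)\circ\mathcal J.\tag{5}$$

Consider the spaces of operators on $\mathfrak b$
$$\mathfrak j=\mathrm{ad}\,\mathfrak b+\delta(V),\qquad\mathfrak q=\mathfrak j+\mathbb RD.$$
By (4), both $\langle a,b,\delta\rangle\mapsto\mathrm{ad}\,a+\delta$ and $\langle a,b,\delta\rangle\mapsto\mathrm{ad}\,b+\delta$ are representations. The first maps the solvable algebra spanned by $\langle\mathfrak b,0,0\rangle$, $V$ and $X$ onto $\mathfrak q$. So $\mathfrak q$ is a solvable Lie algebra with ideal $\mathfrak j$, and both are normalized by $\mathfrak m\oplus\mathfrak k$.

The operators $\mathrm{ad}\,a(v)+\delta(v)$ and $\mathrm{ad}\,b(v)+\delta(v)$ are nilpotent by Fact 3, and $D_o$ is nilpotent by (5). Together they span $\mathfrak q$, because $a-b$ is onto. By Lie's theorem, *every element of $\mathfrak q$ is nilpotent*.

**Lemma 4.** *The module $U=\mathfrak b/\mathfrak j\mathfrak b$ is a direct sum $\bigoplus_eU_e$. Only $\mathfrak m_e$ acts nontrivially on $U_e$, and $U_e\cong\mathbb R^d\otimes\mathbb R^{k_e}$ with $0\le k_e\le k$. For $e=(i,j)$, the component $a_e:V\to U_e$ vanishes on $V_h$ for $h\ne i$, and maps $V_i$ onto $U_e$ if $i\ne0$. The same holds for $b_e$ and $j$.*

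*Proof.* By (4), $a\mathcal J=Da$ and $b\mathcal J=Db$ modulo $\mathfrak j\mathfrak b$. Passing to normal form does not affect this, since $Db(v)\in[\mathfrak m,\mathfrak b]$. Thus $a$ and $b$ induce maps $\bigoplus_i\mathbb R^d\to\bar U:=U/DU$, and their difference is onto.

Let $W$ be an irreducible quotient of $\bar U_{\mathbb C}$. It is a tensor product of irreducible representations of the simple factors of $\mathfrak m\oplus\mathfrak k$. Let $m$ be the number of nontrivial tensor factors. Each has dimension at least $\nu$, where $\nu=4$ for $d=5,6$ and $\nu=d$ otherwise.

For $d\ge5$, this is Fact 5. For $d=3$, the group $C$ has fundamental group of order $2^N$, so $C\cong\mathrm{SO}(3)^N$. Moreover, $\pi_\alpha$ integrates to the action of $K$ on right-invariant fields. Hence all tensor factors have integer spin.

Under $\pi_\alpha$, each nontrivial tensor factor is acted on by at most one $\mathfrak k_i$. Suppose $a$ is nonzero in $W$ on two different bodies. Then, for each body $i$ on which it is nonzero, $\mathfrak k_i$ acts nontrivially on $W$ and also has a nonzero invariant vector. This requires $\mathfrak k_i$ to act on at least two tensor factors. So $a$ is nonzero on at most $\max(1,m/2)$ bodies, and likewise for $b$. Therefore
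$$\nu^m\le\dim W\le d\max(2,m).$$
As $\nu\ge3$ and $\nu^2>2d$, this forces $m\le1$. If $m=0$, both maps vanish, which is impossible. Hence $m=1$.

Suppose the nontrivial factor belongs to $\mathfrak k_i$. Then $\mathfrak m$ acts trivially on $W$, so $b$ and $b_0$ vanish there. Also $a_0$ vanishes, since $W$ has no invariants. The map $a$ is supported on body $i$ and is injective there. But (5) says that it kills $g\ne0$, a contradiction.

Consequently $\bar U=\bigoplus_e\bar U_e$, with only $\mathfrak m_e$ acting nontrivially on $\bar U_e$. If $e$ touches the world, $\bar U_e$ is a quotient of one copy of $\mathbb R^d$.

If $e$ joins two bodies, $\bar U_e$ has no invariants under $\pi_\alpha$ or $\pi_\beta$. Then (5) gives $a_e(g)=b_e(g)$. In each irreducible complex quotient, each of the two maps from $\mathbb C^d$ is zero or bijective, and they are not both zero. The equality makes both bijective. Furthermore, $a_e-b_e:\mathbb R^{2d}\to\bar U_e$ is onto and kills $(g,g)$. So $\bar U_e$ is zero, or has dimension $d$ with both $a_e$ and $b_e$ bijective.

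Finally, $D$ is nilpotent and commutes with $\mathfrak m\oplus\mathfrak k$. Hence $U$ has the same types of irreducible constituents as $\bar U$. Surjectivity lifts from $\bar U_e$ to $U_e$ because $a\mathcal J=Da$ and $b\mathcal J=Db$. ∎

**Lemma 5.** $\mathfrak j\mathfrak b=0$.

*Proof.* Suppose not. By Engel's theorem, $\mathfrak q\mathfrak j\mathfrak b\ne\mathfrak j\mathfrak b$. Choose an irreducible $(\mathfrak m\oplus\mathfrak k)$-quotient $W=\mathfrak j\mathfrak b/\mathfrak y$ with $\mathfrak y\supset\mathfrak q\mathfrak j\mathfrak b$. The bracket and $\delta$ induce equivariant pairings $U\times U\to W$ and $V\times U\to W$, whose images together span $W$.

Since $V$ is abelian, the first two entries of (4) for $[v,v']$ lie in $\mathfrak z$. Whenever $\mathfrak m$ acts nontrivially on $W$, it follows that
$$[a(v),a(v')]+\delta(v)a(v')-\delta(v')a(v)=0\quad\text{in }W,\tag{6}$$
and the same holds with $b$ in place of $a$. For an edge $e=(i,j)$ with $i\ne0$, Lemma 4 lets us write $a_e(x\otimes s)=x\otimes\tau_es$ on $V_i$, with $\tau_e$ onto. A similar formula holds for $b_e$.

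*Case 1: $\varphi$ acts nontrivially on $W$.* The bracket pairing vanishes because $\varphi$ is trivial on $U$. So $\delta$ is nonzero on some $V_h\times U_e$. Then $W$ is the irreducible $(\mathfrak k_h\oplus\mathfrak m_e)$-module $\mathbb R^d\otimes\mathbb R^d$, and all other pairs contribute zero. By Schur's lemma,
$$\delta(x\otimes s)(x'\otimes u)=\kappa(s,u)\,x\otimes x'$$
for a nonzero bilinear form $\kappa$.

Let $e=(i,j)$ with $i\ne0$; if $i=0$, use $b$ and $j$ instead. Take $v=x\otimes s\in V_h$ and $v'=x'\otimes s'\in V_i$. The second term of (6) is $\kappa(s,\tau_es')\,x\otimes x'$, while the third is a multiple of $x'\otimes x$. Choosing $x,x'$ independent gives $\kappa=0$, a contradiction.

*Case 2: $\varphi$ acts trivially on $W$.* Now the $\delta$ pairing vanishes. The module $\mathfrak b$ has no trivial summand, since $a$ and $b$ would both vanish in it. Hence $\mathfrak m$ acts nontrivially on $W$. The bracket is nonzero on $U_e\times U_{e'}$ for exactly one unordered pair $\{e,e'\}$, determined by the factors of $\mathfrak m$ that act nontrivially.

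If $e=e'$, one of $a_e,b_e$ is onto, and (6) makes the bracket zero. So $e\ne e'$, $W=\mathbb R^d\otimes\mathbb R^d$, and
$$[x\otimes u,x'\otimes u']=\kappa(u,u')\,x\otimes x'\quad\text{on }U_e\times U_{e'}.$$
Suppose $e$ and $e'$ begin at bodies $i$ and $i'$. For $v=x\otimes s\in V_i$ and $v'=x'\otimes s'\in V_{i'}$, equation (6) equates $\kappa(\tau_es,\tau_{e'}s')\,x\otimes x'$ with a multiple of $x'\otimes x$. Again $\kappa=0$. The equation for $b$ similarly excludes that both edges end at bodies.

There remains, after relabelling, $e=(0,j)$ and $e'=(i,0)$. As a module, $\mathfrak b/\mathfrak y=U\oplus W$. The summands of $U$ other than $U_e,U_{e'}$ are killed by $\mathfrak j$ and preserved by $D$. Divide by them to obtain $Z=U_e\oplus U_{e'}\oplus W$, on which $D_o$ acts.

For $h\notin\{i,j\}$, the algebra $\mathfrak k_h$ acts trivially on $Z$ under both $\pi_\alpha$ and $\pi_\beta$. Hence $a-b$ maps $V_i+V_j$ onto $Z$. By (5), the cokernel of $D_o$ on $Z$ has dimension at most $2d$. Its kernel contains $W$, of dimension $d^2>2d$. This is the final contradiction. ∎

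**Theorem 2.** *Under (A), the inertial system is group affine for a Lie group law on $M$ if and only if that law is equivalent to a tree law whose twists commute with $\Gamma$.*

*Proof.* Sufficiency is Lemma 1. For necessity, Lemmas 4 and 5 show that $\mathfrak b=U$ is abelian, $\delta(V)=0$ and $\varphi=0$. Since $\dim\mathfrak b=dkN$, every $k_e$ equals $k$. Thus $\mathfrak n=\bigoplus_e\mathfrak n_e$ with $\mathfrak n_e=U_e\rtimes\mathfrak m_e$, and $\mathfrak z=0$.

Each $\xi\in\mathfrak p$ is therefore $\langle A\xi,B\xi,0\rangle$ for homomorphisms $A,B:\mathfrak p\to\mathfrak n$. For $e=(i,j)$, the component $A_e$ is zero if $i=0$. Otherwise it factors through an isomorphism from the $i$th copy of $\mathfrak h$. The same holds for $B_e$ and $j$. Identify $\mathfrak n_e$ with $\mathfrak h$ through $A_e$, or through $B_e$ if $i=0$.

For an edge between bodies, $B_e$ becomes an automorphism of $\mathfrak h$ preserving $\mathfrak{so}(d)$ and $\mathbb R^{d\times k}$. Its restriction to $\mathfrak{so}(d)$ preserves the isomorphism class of the standard representation, so it is conjugation by some $\Omega$. Since $\Omega^\top\Omega$ commutes with $\mathfrak{so}(d)$, we may scale $\Omega$ into $\mathrm O(d)$. By Schur's lemma, $B_e$ is conjugation by some $\hat S_e=\mathrm{diag}(\Omega,\Lambda)$. Set $\hat S_e=I$ on the other edges.

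Write $o=(o_1,\dots,o_N)$ and $o_0=I$, and define
$$\Psi_e=(o_i^{-1}T_i)^{-1}\,\hat S_e\,(o_j^{-1}T_j)\,\hat S_e^{-1}.$$
Let $G'$ be the componentwise law in these coordinates. It has identity $o$ and Lie algebra $\mathfrak n$, and each $\xi\in\mathfrak p$ is again $\langle A\xi,B\xi,0\rangle$.

The laws $G$ and $G'$ identify $T_oM$ with $\mathfrak n$ in the same way, by $\xi(o)\mapsto(A-B)\xi$. The connected group $P$ acts on their right-invariant fields by the same representation, with differential $\mathrm{ad}\circ A$. A right-invariant field $F$ satisfies
$$F(p\cdot o)=dp\big((p_*^{-1}F)(o)\big),$$
so it is determined by $F(o)$ and this representation. The two laws thus have the same right-invariant fields and the same identity. Hence $G=G'$.

Each $\Psi_e$ is a constant translate of an edge coordinate $\chi_e$, with twist $S_e=o_i\hat S_eo_j^{-1}$ on edges between bodies. So $G$ is equivalent to a tree law. Lemma 1 gives the condition on the twists. ∎

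For $N=1$, the only edges are $(0,1)$ and $(1,0)$. In particular, up to the choice of identity, $\mathrm{SE}_2(3)$ and its opposite are the only laws making one IMU group affine.

### B. Classification of Group Affine Dynamics

A system $\dot x=F_u(x)$ on $M$ *extends the inertial system* if the Lie algebra generated by its fields contains the fields (2). For example, (2) with additional, independently switchable terms is such a system.

**Theorem 3 (main theorem).** *Under (A), a system extending the inertial system is group affine for some Lie group law on $M$ if and only if there is an oriented spanning tree, with twists commuting with $\Gamma$, in whose edge coordinates the system reads*
$$\dot R_e=\theta_e(u)R_e+R_e\omega_e(u),\qquad \dot r_e=\theta_e(u)r_e+\gamma_e(u)+R_e\rho_e(u)+r_eL_e(u).$$
*The coefficients range over the spaces in Theorem 1. Every law making the system group affine is equivalent to the law of such a tree.*

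*Proof.* Group affine fields form a Lie algebra, so any such law makes (2) group affine. Apply Theorems 2 and 1. The converse follows from Theorem 1. ∎

**Remark 2.** Theorem 2 fails in two of the cases excluded by (A), already for $N=1$.

If $g=0$, put $\tilde r=R^\top r$. Then $\dot{\tilde r}=-\omega\tilde r+\tilde rJ+f\varepsilon_1^\top$, so the system is group affine on the direct product $\mathrm{SO}(d)\times\mathbb R^{d\times k}$.

If $d=4$, identify $\mathbb R^4$ with the quaternions so that $g$ is real. Write $Rx=qxq'^{-1}$, with $\dot q=q\omega$ and $\dot q'=q'\omega'$ for imaginary $\omega,\omega'$. Put $\sigma=q'^{-1}q$ and $\tilde r=q'^{-1}rq'$. Then $(\pm q',\sigma,\tilde r)$ are global coordinates, and
$$\dot\sigma=\sigma\omega-\omega'\sigma,\qquad\dot{\tilde r}=\tilde r\omega'-\omega'\tilde r+\tilde rJ+(g+\sigma f)\varepsilon_1^\top.$$
The system is group affine on $\mathrm{SO}(3)\times(S^3\ltimes\mathbb H^k)$, where $S^3$ acts by left multiplication. This Lie algebra has a simple ideal, whereas $\mathfrak h$ has none.

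### C. Classification of Vector Observations

For distinct frames $i,j$ and a constant $0\ne c\in\mathbb R^{d+k}$, a *vector observation of type $(i,j)$* is
$$y=T_i^{-1}T_jc.$$
GNSS positioning of body $j$ has type $(0,j)$. A known landmark or a magnetic field seen by body $i$ has type $(i,0)$. Relative position measurements have types $(i,j)$ between bodies.

The *sensor graph* has one arc for each type that occurs. It is an *oriented forest* if it has no cycle when directions are ignored, with two opposite arcs counting as a cycle.

**Theorem 4.** *Under (A), equip the inertial system with finitely many vector observations. There is a law making the dynamics group affine and each observation linear observed if and only if the sensor graph is an oriented forest. If each observation may use either a left or a right action, the criterion is the same after opposite arcs are merged.*

*Proof.* Given a forest, complete it to a spanning tree and use trivial twists. Each observation is then $\chi_ec$, or $\chi_e^{-1}c$ for a right action.

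Conversely, Theorem 2 lets us assume a tree law. We show that a linear observed $y$ of type $(i,j)$ forces $(i,j)$ to be an edge.

Choose $S_0=I$ and $S_{h'}=S_hS_e$ for each edge $e=(h,h')$. Put $\tilde T_h=S_hT_hS_h^{-1}$. Conjugating each edge coordinate by a constant does not change the law, so we may use $\chi_e=\tilde T_h^{-1}\tilde T_{h'}$. Since $y$ is linear observed, the set
$$Q_e=\{q\in H:\ y\text{ is unchanged when }\chi_e\text{ is replaced by }\chi_eq\}$$
is the same at every state.

Let $e=(h,h')$ lie on the path from $i$ to $j$. Replacing $\chi_e$ by $\chi_eq$ moves exactly the frames that $e$ separates from the world. It multiplies their matrices $\tilde T$ on the left by $(\tilde T_{h'}q\tilde T_{h'}^{-1})^{\pm1}$. Exactly one of $i,j$, say $l$, is moved. Hence
$$Q_e=\mathrm{Stab}_H\big(\tilde T_{h'}^{-1}S_lT_jc\big).$$

If $h'\ne j$, the vector on the right sweeps out an entire nonzero $H$-orbit as the state varies. Its stabilizer would then fix that orbit pointwise. In the first $d$ coordinates, such an orbit is either $\mathbb R^d$ or a sphere, so an element fixing it pointwise has $R=I$. But for $d\ge3$, every stabilizer contains an element with $R\ne I$.

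Thus every edge on the path ends at $j$, and the path is the single edge $(i,j)$. For a right action, apply this to the opposite law, which reverses all edges. Both criteria follow. ∎

For example, one IMU with both GNSS and a landmark observation admits no law with a single type of action. Two GNSS-equipped vehicles with a relative position sensor admit no law even when left and right actions are mixed.

## V. Application in Navigation

Consider the noise-free form of the odometry problem in [6, Section V]. An IMU with pose $T=(R,v,p)\in\mathrm{SE}_2(3)$ obeys (2) with $g\ne0$. A depth camera has constant unknown extrinsics $T_c=(R_c,p_c)\in\mathrm{SE}(3)$. It observes known landmarks $\ell_1,\dots,\ell_n$ through
$$z_l=R_c^\top\big(R^\top(\ell_l-p)-p_c\big).$$
We treat $z=(z_1,\dots,z_n)$ as one output, with values in a submanifold of $\mathbb R^{3n}$.

The MFG law used in [6] makes the observations linear observed but loses the group affine property. Theorem 2 does not apply directly, since the extrinsics have no inputs. It does suggest trying the path from the world through the IMU to the camera, with both edges ending at the IMU.

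**Theorem 5.** *This system is linear observed for some Lie group law on its state manifold if and only if the landmarks do not lie on one line. In that case, the direct product law in the coordinates $(T,T_c^{-1})$ works.*

*Proof.* Under this law the dynamics is group affine, because the second coordinate is constant. Let $T\mapsto\bar T\in\mathrm{SE}(3)$ be the homomorphism deleting the velocity. Left translation by $(Z,Z')$ sends the camera pose $\Pi=\bar TT_c$ to $\bar Z\Pi Z'^{-1}$, which is an action on $\mathrm{SE}(3)$. We have $z_l=\Pi^{-1}\ell_l$. For non-collinear landmarks, $\Pi\mapsto z$ is a diffeomorphism onto a submanifold of $\mathbb R^{3n}$. Transporting the action proves sufficiency.

For necessity, suppose some law works. For a constant input, the flow satisfies $\Phi^t(wx)=\psi_t(w)\Phi^t(x)$ with automorphisms $\psi_t$. The map from the initial state to finitely many output samples is therefore equivariant for a transitive action, and so has constant rank.

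If all landmarks coincide, take $\omega=0$ and a constant $f\ne0$. Then
$$z_1(t)=z_1(0)-tR_c^\top R^\top v-\tfrac12t^2R_c^\top(R^\top g+f).$$
Sample at three times. The variables $p,v$ contribute rank $6$. The remaining rank is that of
$$\mathrm{SO}(3)^2\to\mathbb R^3,\qquad(R,R_c)\mapsto R_c^\top(R^\top g+f).$$
This map has rank $3$ wherever $R^\top g$ and $f$ are independent. Constant rank would make it a submersion from a compact manifold to $\mathbb R^3$, which is impossible.

Otherwise, let the landmarks span a line with unit direction $u$. Take $f=0$ and a constant $\omega$ such that $Q=e^{\omega}$ is a quarter turn. Sample at times $0$ and $1$. Again $p,v$ contribute rank $6$. With $\eta=R^\top u$, the remaining rank is that of
$$\mathrm{SO}(3)^2\to S^2\times S^2,\qquad(R,R_c)\mapsto(R_c^\top\eta,\ R_c^\top Q^\top\eta).$$
The inner product of the two components is the squared component of $\eta$ along the axis of $Q$. The rank is $4$ wherever this number lies strictly between $0$ and $1$. Constant rank would make the map a submersion, hence onto by compactness. But the inner product is never negative. ∎

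**Remark 3.** The equation $\Pi=\bar TT_c$ is familiar from robot-world and hand-eye calibration [19]. With four non-coplanar landmarks, let $\Xi$ be their invertible homogeneous coordinate matrix. The action on the homogeneous measurement matrix is then linear:
$$z\mapsto Z'z\,\Xi^{-1}\bar Z^{-1}\Xi.$$
It involves two group blocks at once, so it is not among the forms in [6, Theorem 4].

## VI. Conclusion

For bias-free IMUs in constant nonzero gravity and dimension $d=3$ or $d\ge5$, twisted tree laws are the only Lie group laws with group affine dynamics, up to the choice of identity. This yields classifications of extended dynamics and vector observations that do not depend on a prior choice of group. The noise-free camera calibration problem is linear observed exactly when its stacked landmarks are not collinear. We have not classified the laws for $d=2$, $d=4$ or $g=0$. Our impossibility results concern laws on the given state manifold and do not exclude immersions into larger groups.

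## References

[1] A. Barrau and S. Bonnabel, "Linear observed systems on groups," *Systems & Control Letters*, vol. 129, 2019.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[3] P. van Goor, T. Hamel and R. Mahony, "Equivariant filter (EqF)," arXiv:2010.14666.

[4] C. Liu and Y. Shen, "Global observer design for a class of linear observed systems on groups," arXiv:2507.18493.

[5] A. Barrau and S. Bonnabel, "The geometry of navigation problems," arXiv:2201.04426.

[6] C. Liu and Y. Shen, "Classification of linear observed systems on multi-frame groups via automorphisms," arXiv:2412.14673.

[7] Tejaswi K. C., M. Wickramasuriya, S. Bonnabel, A. Barrau and T. Lee, "Invariant Kalman filter for relative dynamics," arXiv:2412.10519.

[8] M. Zhao, T. Gao, M. Ghaffari and H. Kong, "Relative states and relative systems theory: Compatibility, equivariance, and canonicity," arXiv:2612.18555.

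[9] S. Goffin, C. Schwartz, S. Bonnabel, O. Brüls and P. Sacré, "Invariant Kalman filtering for extended pose estimation in multi-IMU articulated rigid-body systems," arXiv:2606.25083.

[10] A. Fornasier et al., "Equivariant symmetries for inertial navigation systems," arXiv:2309.03765.

[11] P. Jouan, "Equivalence of control systems with linear systems on Lie groups and homogeneous spaces," *ESAIM: COCV*, vol. 16, pp. 956–973, 2010.

[12] D. Burde, K. Dekimpe and K. Vercammen, "Affine actions on Lie groups and post-Lie algebra structures," arXiv:1109.0251.

[13] D. Burde, K. Dekimpe and M. Monadjem, "Rigidity results for Lie algebras admitting a post-Lie algebra structure," arXiv:2205.04218.

[14] D. Burde, K. Dekimpe and M. Monadjem, "Post-Lie algebra structures for perfect Lie algebras," arXiv:2311.08985.

[15] C. Tsang, "Hopf-Galois structures of isomorphic type on a non-abelian characteristically simple extension," arXiv:1811.11399.

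[16] J. Helmstetter, "Radical d'une algèbre symétrique à gauche," *Ann. Inst. Fourier*, vol. 29, 1979.

[17] N. Bourbaki, *Lie Groups and Lie Algebras*, Chapters 1–9, Springer; J. Hilgert and K.-H. Neeb, *Structure and Geometry of Lie Groups*, Springer, 2012.

[18] A. Borel and G. D. Mostow, "On semi-simple automorphisms of Lie algebras," *Ann. of Math.*, vol. 61, 1955.

[19] H. Zhuang, Z. S. Roth and R. Sudhakar, "Simultaneous robot/world and tool/flange calibration by solving homogeneous transformation equations of the form AX = YB," *IEEE Trans. Robotics and Automation*, vol. 10, 1994.
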